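# The Sample Size Required by Bounded Gradient Regularizers: A Nearly Tight Bound for Every Design

Claude

*Autonomous unpublished manuscript*

## Abstract

Argyriou's oracle inequalities for convex regularizers with slopes between $A$ and $B$ assume the Restricted Eigenvalue condition $RE(s,c)$ with $c>B/A$. We ask how few samples this permits when the $n\times d$ design may be chosen freely. Let $c\ge2$ and $L=\min\{s,\log(d/(c^2s))\}$. If $L$ exceeds an absolute constant, we prove that every design satisfying $RE(s,c)$ has $n\ge c^2sL/(\log L)^{30}$. This is optimal up to the factor $(\log L)^{30}$ when $s\ge\log(d/(c^2s))$, and also when $d$ is polynomial in $cs$. The same bound holds with $c=B/A$ for every design on which a separable regularizer recovers all $s$-sparse vectors. With $c=1/\varepsilon$ it holds for deterministic $(1+\varepsilon)$-approximate $L_1$ recovery by any decoder. In contrast, when $d/s$ is polynomial in $c$, we construct designs with $O(c^2s)$ rows that handle 99% of the supports.

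## 1 Introduction

Guarantees for sparse recovery rest on assumptions about the design matrix, and such assumptions can only hold when there are enough samples. For the $L_1$ norm, the sample size needed for $s$-sparse vectors in dimension $d$ is of order $s\log(d/s)$ [5, 6]. Argyriou [2] extended the Lasso analysis of [3] to convex regularizers whose slopes lie between $A$ and $B$. His bounds require the Restricted Eigenvalue condition $RE(s,c)$ with a cone constant $c>B/A$. In the study of the Lasso, $c$ is a small fixed number. In this broader class it is a free parameter, and one would like to know what it costs.

Random designs satisfy the condition with $O(c^2s\log(ed/(c^2s)))$ samples. For arbitrary designs, the best published lower bound that we know of is
$$\Omega\big(c^2s+cs\log(d/(cs))\big).\tag{1.1}$$
It is due to Nelson, Nguyen and Woodruff [10], who state it for deterministic $L_1$ recovery and obtain the first term by extending an argument of Gluskin [8]. The gap between the two bounds is also recorded in [7]. It is not obvious that the factor $c^2$ and the logarithm should multiply. Indeed, for $s=1$ and $d$ polynomial in $c$, algebraic designs [4, 10] avoid the logarithm altogether.

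We show that they do multiply, up to iterated logarithms, once $s$ is at least logarithmic. Theorem 4.1 states that if $c\ge2$ and
$$L:=\min\Big\{s,\ \log\frac{d}{c^2s}\Big\}$$
exceeds an absolute constant, then every design satisfying $RE(s,c)$ has
$$n\ \ge\ \frac{c^2sL}{(\log L)^{30}}.\tag{1.2}$$
Some comments are in order:

- the bound needs no normalization of the columns, no incoherence, and no quantitative bound on the restricted eigenvalue
- for separable regularizers it applies to the estimator itself, so no alternative analysis or tuning rule can avoid it (Sec. 2.1)
- for $s\ge\log(d/(c^2s))$, it reduces the gap left by (1.1) from a factor of order $\min\{c,L\}$ to $(\log L)^{30}$
- the logarithm is the price of handling *all* supports, and for $d/s$ polynomial in $c$ it disappears if a small fraction of the supports may fail (Sec. 3).

We do not know whether the factor $(\log L)^{30}$ can be removed, and we have not optimized the exponent.

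The proof combines a determinant minimization, a fixed point argument and a low rank approximation on random subsets of the columns. It borrows the linearization device behind Pisier's $K$-convexity estimate [11] and Hoeffding's decomposition [9]. Small values of $c$ are treated in the appendix by Alon's rank method [1].

## 2 Methodology

We keep the setting of [2]. The data are $y=Xw^*+\nu$, where $X\in\mathbb R^{n\times d}$ and $\nu\sim N(0,\sigma^2I_n)$. The estimator solves
$$\min\Big\{\frac1n\|Xw-y\|^2+2\lambda f(|w|):w\in\mathbb R^d\Big\}.\tag{2.1}$$
The condition $RE(s,c)$ asks that $\|X\delta\|/(\sqrt n\|\delta_J\|)$ be bounded away from zero over all $|J|\le s$ and $\delta\neq0$ with $\|\delta_{J^c}\|_1\le c\|\delta_J\|_1$. By compactness, it holds exactly when none of these vectors lies in $\ker X$.

Throughout, $V\subseteq\mathbb R^d$ is the row space of $X$, logarithms are natural, and $C$ denotes absolute constants.

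### 2.1 Certificates

Our lower bound uses only the following property.

**Assumption 2.1.** *For every $x\in\{-1,0,1\}^d$ with at most $s$ nonzero entries, there is $u(x)\in V$ such that $u(x)_i=x_i$ if $x_i\ne0$, and $|u(x)_i|\le1/c$ otherwise.*

Call $w^*$ *recoverable* if it is a limit of solutions of (2.1), for some sequence of responses $y$ and parameters $\lambda>0$. This holds whenever some tuning rule, possibly data driven, makes the estimator converge in probability to $w^*$ as $\sigma\to0$.

**Lemma 2.1.** *Each of the following implies Assumption 2.1.*

1. *$X$ satisfies $RE(s,c)$.*
2. *Some map $\Delta$ satisfies $\|w-\Delta(Xw)\|_1\le(1+1/c)\min_{|J|\le s}\|w_{J^c}\|_1$ for all $w\in\mathbb R^d$.*
3. *Every $s$-sparse vector is recoverable with $f(z)=\sum_i\varphi(z_i)$, where $\varphi$ is convex, has right derivative $A>0$ at zero and limiting slope $B<\infty$, and $c=B/A$.*

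**Proof.** In the first two cases, $c\|\delta_J\|_1\le\|\delta_{J^c}\|_1$ for all $\delta\in\ker X$ and $|J|\le s$. In case 2 this follows by taking $w=\delta$, since $\Delta(0)=0$.

Let $J$ be the support of $x$. The functional $\delta_{J^c}\mapsto-\langle x,\delta\rangle$, for $\delta\in\ker X$, is well defined and has norm at most $1/c$ with respect to $\|\cdot\|_1$. By the Hahn–Banach theorem it is represented by a vector $v$ supported on $J^c$ with $\|v\|_\infty\le1/c$. Then $x+v$ is orthogonal to $\ker X$, so it lies in $V$.

In case 3, a solution $\hat w$ of (2.1) has $X^\top(y-X\hat w)/(n\lambda)\in V$ as a subgradient of the regularizer. These subgradients are bounded, and the subdifferential has a closed graph. Hence $V$ contains a subgradient at every recoverable vector.

Apply this to $tx$, where $t>0$ is a point of differentiability of $\varphi$. The subgradient equals $\varphi'(t)x_i$ on the support and has absolute value at most $A$ elsewhere. Divide by $\varphi'(t)$ and pass to a convergent subsequence as $t\to\infty$. ■

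### 2.2 Examples

Case 3 covers the separable examples of [2]. The logistic regularizer $\log(\alpha+e^t)$ gives $c=1+\alpha$. The hyperbola $\sqrt{\alpha+(t+\beta)^2}$ gives $c=\sqrt{1+\alpha/\beta^2}$.

The same argument applies to the elastic net $\|w\|_1+\alpha\|w\|_p$ with $1<p<\infty$. Its subgradients at sign vectors with exactly $s$ nonzero entries give $c=1+\alpha s^{1/p-1}$. Certificates for smaller supports follow by adding coordinates and averaging over their signs.

## 3 Sample Size Bounds

We first recall two known constructions. By the Garnaev–Gluskin theorem [6], [5, Thm. 1.1], for $n<d$ there is a design with $\|\delta\|\le C\sqrt{\log(ed/n)/n}\,\|\delta\|_1$ on its kernel. Since $\|\delta_J\|_1\le\sqrt s\|\delta\|$, the condition $RE(s,c)$ is achievable for $d\ge c^2s$ with
$$n\le Cc^2s\log\big(ed/(c^2s)\big).\tag{3.1}$$

Next, let $q$ be prime. To each polynomial of degree less than $K$ over $\mathbb F_q$, associate the indicator of its graph, normalized to a unit vector in $\mathbb R^{q^2}$ [4]. These $q^K$ *graph vectors* have pairwise inner products in $[0,K/q)$. If they are used as columns, every nonzero $\delta\in\ker X$ satisfies $\|\delta\|_\infty<(K/q)\|\delta\|_1$. Choosing $q\in[2Kcs,4Kcs]$ gives $RE(s,c)$ with
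$$n\le16K^2c^2s^2\qquad\text{whenever }d\le(cs)^K.\tag{3.2}$$

For most supports one can do better than both. We combine graph vectors with hashing at geometrically decreasing sizes, a device familiar from sublinear time recovery [7].

**Theorem 3.1.** *Let $c\ge2$ and $\tau\in(0,1)$. Let $K\ge3$ be an integer with $s\le d\le sc^K$. There is a design with $n\le CK^2c^2s/\tau$ and $\|X_j\|=\sqrt n$ for all $j$ such that, for all but a fraction $\tau$ of the sets $J$ of size $s$,*
$$\|\delta_J\|_1\le3\sqrt{s/n}\,\|X\delta\|\qquad\text{whenever }\|\delta_{J^c}\|_1\le c\|\delta_J\|_1.\tag{3.3}$$

**Proof.** For $t=0,\dots,\lfloor\log_{16}s\rfloor$, take $b_t=\lceil32s8^{-t}/\tau\rceil$ buckets and a prime $q_t\in[2^{t+3}Kc,\,2^{t+4}Kc]$. Each bucket has its own $q_t^2$ rows, so $n=\sum_tb_tq_t^2\le CK^2c^2s/\tau$.

Since $b_tq_t^K\ge d$, we may assign to the columns distinct pairs (bucket, graph vector). Do this uniformly at random, independently at each level. Let $\psi_{t,j}\in\mathbb R^n$ be the resulting unit vector of column $j$ at level $t$. Put $X_j=\sqrt n\sum_t\sqrt{a_t}\,\psi_{t,j}$, where $a_t\ge2^{-t-1}$ and $\sum_ta_t=1$.

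Fix $J$ and go through the levels in order. An unresolved index of $J$ becomes *resolved* if no other unresolved index shares its bucket. Let $N_t$ count the unresolved indices before level $t$. Given the earlier levels, $N_{t+1}$ has mean at most $N_t^2/b_t$. By Markov's inequality, if $N_t\le s16^{-t}$ then $N_{t+1}\le s16^{-t-1}$, except with probability $\tau2^{-t-1}$.

With probability at least $1-\tau$, all these bounds hold and every index is resolved. Hence some design has this property for a fraction $1-\tau$ of the sets $J$.

For such a set, let $i\in J$ be resolved at level $t(i)$. Put $x=\operatorname{sgn}(\delta_J)$ and $v=\sum_{i\in J}x_i\psi_{t(i),i}/\sqrt{na_{t(i)}}$. The summands are orthogonal, so
$$\|v\|^2\le\frac sn\sum_t16^{-t}2^{t+1}\le\frac{3s}n.$$
Each bucket of level $t$ contains at most one index resolved at that level. Therefore $\|X^\top v-x\|_\infty\le\sum_tK/q_t\le1/(4c)$. On the cone in (3.3), this gives
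$$\langle v,X\delta\rangle\ge\|\delta_J\|_1-\frac{\|\delta\|_1}{4c}\ge\frac58\|\delta_J\|_1,$$
and the Cauchy–Schwarz inequality finishes the proof. ■

The proof of [2, Thm. 3.1] uses the Restricted Eigenvalue condition only through an inequality of the form (3.3) at the true support. So for most supports this design behaves as though its restricted eigenvalue were at least $1/3$.

## 4 Lower Bounds

Theorem 3.1 shows that (1.2) cannot be proved by examining a uniformly random support. We will instead draw supports from a distribution $\pi$ on the columns, chosen so that moderate reweighting shrinks few directions of $V$. The linear part $M$ of the certificates has large nuclear norm. We then show that, because certificates are small off the support, $M$ is nearly of low rank after a moderate reweighting. These facts are incompatible when $\dim V$ is small.

Put $\varepsilon=1/c$ and $\ell=\log L$, and take $L$ larger than a suitable absolute constant. In Lemmas 4.1–4.6 we suppose that Assumption 2.1 holds and that
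$$c\ge e^{\ell^3},\qquad\dim V\le c^2sL\ell^{-30}.\tag{4.1}$$
Set
$$Q=2L\ell^{-30},\quad k=\lceil Q\ell^{22}\rceil,\quad m=\lfloor s/k\rfloor,\quad n_0=c^2km,\quad n_1=Qn_0,\quad\beta=n_0\ell^{-26}.$$
Then $k\le L\le s$, $s/2\le km\le s$ and $\dim V\le n_1$.

For a measure $\mu$ on $\{1,\dots,d\}$, write $\|v\|_\mu^2=\sum_j\mu_jv_j^2$ and $\|\mu\|^2=\sum_j\mu_j^2$. Let $\pi_0$ be the uniform distribution.

**Lemma 4.1.** *There is a distribution $\pi$ such that*
$$s\|\pi\|^2\le e^{-L/2}\varepsilon^2\tag{4.2}$$
*and the following holds. For every distribution $\pi'$ supported within the support of $\pi$, the inequality $\|v\|_\pi^2\le2\|v\|^2_{\pi'+\pi_0/k}$ is valid on a subspace of $V$ of codimension at most*
$$6\beta\big(2+\log(\|\pi'\|^2/\|\pi\|^2)\big).$$

**Proof.** Fix a basis of $V$ which is orthonormal in $L_2(\pi_0)$. Let $\Gamma_\mu$ be its Gram matrix in $L_2(\mu+\pi_0/k)$. Choose $\pi$ to minimize
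$$\log\det\Gamma_\pi+\beta\log\|\pi\|^2$$
over all distributions. Since $\Gamma_\pi\succeq I/k$, comparison with $\pi_0$ gives
$$\log(d\|\pi\|^2)\le\frac{n_1\log(k+1)}\beta\le4L\ell^{-3}\le L/2.$$
Together with $d\ge c^2se^L$, this proves (4.2).

Let $Y=\Gamma_\pi^{-1/2}\Gamma_{\pi'}\Gamma_\pi^{-1/2}$. The vector $\pi+t(\pi'-\pi)$ is a distribution for small $t$ of either sign, so the derivative of the objective vanishes at $t=0$. This reads
$$\operatorname{tr}(Y-I)=2\beta\big(1-\langle\pi,\pi'\rangle/\|\pi\|^2\big)\le2\beta.$$
Minimality also gives $-\log\det Y\le\beta\log(\|\pi'\|^2/\|\pi\|^2)$. Adding the two inequalities bounds the sum of $y-1-\log y$ over the eigenvalues $y$ of $Y$. Every term is nonnegative, and each eigenvalue below $1/2$ contributes at least $1/6$. ■

From now on $\pi$ is fixed. A *shape* $z$ is a list of $m$ signed indices from the support of $\pi$. We also write $z$ for the corresponding vector $\pm e_{i_1}\pm\dots\pm e_{i_m}$. Let $P$ be the law on shapes with independent indices from $\pi$ and independent uniform signs.

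A *slot* is a pair $(z,\gamma)$ with $\gamma\in\{-1,1\}$. Under the *null law*, slots are independent, $z\sim P$, and $\gamma$ is uniform and independent of $z$. For $k$ null slots, define
$$\Phi=u\Big(\operatorname{sgn}\sum_{t=1}^k\gamma_tz_t\Big)\in V,\qquad M(z)=\mathbb E[\gamma_1\Phi\mid z_1=z]\in V.$$
The function $\Phi$ is symmetric in the slots, and
$$|\Phi_j|\le1,\qquad\Phi_j^2\le\varepsilon^2+\mathbf 1\{j\text{ occurs in some }z_t\}.\tag{4.3}$$

We regard $M$ as a matrix with rows $M_j\in L_2(P)$ and columns $M(z)$. Norms and inner products of rows are those of $L_2(P)$. Any such matrix defines an operator from $L_2(P)$ to $L_2(\mu)$. We denote its Frobenius norm, nuclear norm and $r$-th singular value by $\|\cdot\|_{F,\mu}$, $\|\cdot\|_{*,\mu}$ and $\operatorname{sv}_r(\cdot\,;\mu)$. For a set $G$ of shapes, $M\mathbf 1_G$ is $M$ with the columns outside $G$ set to zero.

**Lemma 4.2.** *Both $\|M\|_{F,\pi}^2$ and $\|M\|_{F,\pi_0}^2$ are at most $2\varepsilon^2/k=2m/n_0$. If $P(G)\ge3/4$, then $\|M\mathbf 1_G\|_{*,\pi}\ge\sqrt m/2$.*

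**Proof.** By (4.2) and (4.3), both $\mathbb E\|\Phi\|_\pi^2$ and $\mathbb E\|\Phi\|_{\pi_0}^2$ are at most $2\varepsilon^2$. The functions $\gamma_tM_j(z_t)$ are projections of $\Phi_j$ onto $k$ orthogonal subspaces. Bessel's inequality gives the first assertion.

Let $Z_j(z)=z_j/\pi_j$ on the support of $\pi$. Since $\mathbb E\langle v,z\rangle^2=m\|v\|_\pi^2$, the matrix $Z$ has operator norm $\sqrt m$. By trace duality,
$$\sqrt m\,\|M\mathbf 1_G\|_{*,\pi}\ge\mathbb E\big[\mathbf 1_G(z_1)\gamma_1\langle\Phi,z_1\rangle\big].$$
An index of $z_1$ contributes $1$ to $\gamma_1\langle\Phi,z_1\rangle$ if it is not repeated among the $km$ indices, and at least $-1$ otherwise. The expectation is therefore at least $m(P(G)-2s\|\pi\|^2)\ge m/2$. ■

The next lemma is Pisier's device [11], used here with Markov's polynomial inequality. Let $N_0=\lceil2\ell^3\rceil$ and $\Lambda=4N_0^2\le C\ell^6$.

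**Lemma 4.3.** *There is a $V$-valued function $\Psi$ of $k$ slots such that*
$$|\Psi_j|\le\Lambda,\qquad\Psi_j^2\le\Lambda^2\big(\varepsilon^2+s\pi_j+\mathbf 1\{j\text{ occurs in some }z_t\}\big).\tag{4.4}$$
*Moreover, under the null law, $D_t=\mathbb E[\gamma_t\Psi\mid z_1,\dots,z_k,\gamma_1,\dots,\gamma_{t-1}]$ satisfies*
$$\mathbb E\|D_t-M(z_t)\|_\pi^2\le2\varepsilon^2e^{-2\ell^3}.\tag{4.5}$$

**Proof.** Markov's polynomial inequality gives $|p'(0)|\le\Lambda\max_{[0,1/2]}|p|$ for polynomials of degree at most $N_0$. By the Hahn–Banach theorem, there is a signed measure $\mu$ on $[0,1/2]$, of total variation at most $\Lambda$, with $\int p\,d\mu=p'(0)$ for these polynomials.

Let $\mathcal T_a$ be the averaging operator that keeps each slot with probability $a$ and otherwise redraws it from the null law. Put $\Psi=\int\mathcal T_a\Phi\,d\mu(a)$. Then (4.4) follows from (4.3) and Jensen's inequality.

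The operator $\mathcal T_a$ multiplies Hoeffding components of degree $i$ by $a^i$. So $\Psi$ has the same degree one part as $\Phi$, and no other components of degree at most $N_0$. The higher components are multiplied by factors of absolute value at most $\Lambda2^{-N_0}\le e^{-\ell^3}$. The degree one part contributes exactly $M(z_t)$ to $D_t$, which proves (4.5). ■

We now let the slots depend on a hidden column. Suppose that, for each $j$ in the support of $\pi$, we have a density $\xi_j$ with respect to the null law of one slot. Under the *planted law*, $H\sim\pi$, and given $H=j$ the slots are independent with density $\xi_j$. Write $\mathbb E_j$ for expectation given $H=j$. Below, expectations over slots refer to the planted law unless stated otherwise.

For a matrix $W$ with rows in the support of $\pi$, define
$$\mathcal N(W)=\inf\big\{\sqrt{n_1}\,\|W'\|_{F,\pi}+\|h\|:\ W_j=W'_j+h\text{ for all }j,\ W'\text{ has columns in }V\big\}.$$
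This is a norm where it is finite. It does not increase when columns are multiplied by numbers in $[0,1]$.

Take an orthonormal basis $(\phi_i)$ of the image of $V$ in $L_2(\pi)$, and put $\kappa_j=1+\sum_i\phi_i(j)^2/n_1$. Factoring $W'$ through this basis shows that, for every measure $\mu$ on the support of $\pi$,
$$\|W\|_{*,\mu}\le\Big(\sum_j\mu_j\kappa_j\Big)^{1/2}\mathcal N(W),\qquad\text{where}\quad\sum_j\pi_j\kappa_j\le2.\tag{4.6}$$

**Lemma 4.4.** *Let $0<\theta\le1/2$. There are densities $\xi_j\ge1/2$, with null second moments at most $1+2\theta^2$, for which the following holds. To each list $\omega$ of $k$ slots one can assign a matrix $W(\omega)$ and a function $\alpha(\cdot\,;\omega)$ on shapes, with values in $(0,1]$ and $\mathbb E_{z\sim P}[1/\alpha(z;\omega)]\le2$, so that*
$$\mathbb E\|W_H(\omega)\|^2\le C\Lambda^2\varepsilon^2,\qquad\mathbb E\,\mathcal N(W(\omega))^2\le me^{-\ell^3},\tag{4.7}$$
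*and the rows $g_j=\mathbb E_j[\alpha(\cdot\,;\omega)M_j+W_j(\omega)]$ satisfy*
$$\sum_j\pi_j\|g_j\|\le\frac{C\Lambda\varepsilon}{k\theta}.\tag{4.8}$$

**Proof.** Consider families $T=(T_j)$ of functions on shapes such that $\|T_j\|\le\theta$ and $T_j$ vanishes on shapes containing $j$. They form a compact convex set. For such a family, put
$$a_j=1+|T_j|-\mathbb E_P|T_j|,\qquad\xi_j(z,\gamma)=a_j(z)+\gamma T_j(z).$$
Then $\xi_j\ge1/2$, its null second moment is at most $1+2\theta^2$, and $a_j\le1$ on shapes containing $j$. We choose $T$ at the end of the proof.

*Step 1: converting planted slots into null slots.* Let $\omega=((z_t,\gamma_t))_{t\le k}$ be planted. We construct slots $(z'_t,\gamma'_t)$ from $\omega$ and independent auxiliary randomness, without using $H$.

The conditional density of $z_t$ given the earlier shapes is
$$\bar a_t(z)=\mathbb E[a_H(z)\mid z_1,\dots,z_{t-1}]\ge1/2.$$
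Put $\alpha_t(z)=1/(2\bar a_t(z))$. With probability $\alpha_t(z_t)$, set $I_t=1$ and $z'_t=z_t$. Otherwise set $I_t=0$ and draw a fresh $z'_t\sim P$. Given the past, each alternative contributes $P/2$ to the law of $z'_t$. Thus $z'_1,\dots,z'_k$ are independent with law $P$.

Let $\mathcal F_{t-1}$ be generated by all the shapes, old and new, all the indicators $I_i$, and the signs $\gamma_i,\gamma'_i$ with $i<t$. Given $\mathcal F_{t-1}$ and $\gamma_t$, draw $\gamma'_t\in\{-1,1\}$ with mean
$$\tfrac12I_t\big(\gamma_t-\mathbb E[\gamma_t\mid\mathcal F_{t-1}]\big).$$
Then $\gamma'_t$ is uniform given $\mathcal F_{t-1}$. Hence the new slots have exactly the null law, although they remain correlated with $H$.

*Step 2: a telescoping sum.* Evaluate $\Psi$ and $D_t$ at the new slots. Let $\Psi^0$ be the average of $\Psi$ over all $k$ signs, so that $\Psi-\Psi^0=\sum_t\gamma'_tD_t$.

Given $H=j$, the index $j$ occurs in a new shape with probability at most $2s\pi_j$. By (4.2) and (4.4), each of $\Psi_H$, $\Psi^0_H$ and $(D_t)_H$ has second moment at most $4\Lambda^2\varepsilon^2$.

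Put $\bar D_t=\mathbb E[(D_t)_H\mid\mathcal F_{t-1}]$. By the symmetry of conditional covariance,
$$2\,\mathbb E[\gamma'_t(D_t)_H]=\mathbb E\big[I_t(\gamma_t-\mathbb E[\gamma_t\mid\mathcal F_{t-1}])(D_t)_H\big]=\mathbb E\big[\gamma_tI_t((D_t)_H-\bar D_t)\big].$$
Average the vector $I_t(D_t-\bar D_t\mathbf 1)$ over the auxiliary randomness. The result is a function of $\omega$ which does not involve $\gamma_t$. Substituting an arbitrary shape $z$ for $z_t$ in this function defines column $z$ of a matrix $R^t(\omega)$.

Given $H=j$, slot $t$ is independent of the others and has density $a_j+\gamma T_j$. The last expectation above therefore equals $\sum_j\pi_j\langle T_j,\mathbb E_jR^t_j\rangle$. With $R=k^{-1}\sum_tR^t$ and $g_j=\mathbb E_jR_j$, summing over $t$ gives
$$k\sum_j\pi_j\langle T_j,g_j\rangle=2\,\mathbb E[\Psi_H-\Psi^0_H]\le8\Lambda\varepsilon.\tag{4.9}$$

*Step 3: the remainder.* Put $\alpha=k^{-1}\sum_t\alpha_t$ and $W_j=R_j-\alpha M_j$. Convexity gives $\mathbb E_P[1/\alpha]\le2$.

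Since $a_j\ge1/2$, replacing the planted shape $z_t$ by an independent $z\sim P$ at most doubles the expectation of a nonnegative function. Thus $\mathbb E\|R^t_H\|^2\le8\Lambda^2\varepsilon^2$. With Lemma 4.2, this gives the first bound in (4.7).

Next, $R^t-\alpha_tM$ is obtained by averaging
$$I_t\big(D_t-M(z'_t)\big)-I_t\bar D_t\mathbf 1.$$
The first term lies in $V$, and (4.5) applies to it because the new slots are null. The second term is the same in every row. By Jensen's inequality and the same factor of two,
$$\big(\mathbb E\,\mathcal N(W)^2\big)^{1/2}\le2\varepsilon e^{-\ell^3}\sqrt{n_1}+3\Lambda\varepsilon\le\sqrt m\,e^{-\ell^3/2}.$$
Here we used $\varepsilon^2n_1=Qkm$ and $\varepsilon\le e^{-\ell^3}$.

*Step 4: choosing $T$.* All posterior probabilities above have denominators bounded away from zero, so $g$ depends continuously on $T$. By Brouwer's theorem, some $T$ equals the projection of $T+g(T)$ onto the admissible set. For this $T$, each $T_j$ maximizes $\langle\cdot,g_j\rangle$, so
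$$\langle T_j,g_j\rangle=\theta\,\|g_j\mathbf 1\{j\text{ does not occur in }z\}\|.$$
The shapes containing $j$ contribute at most $2\Lambda\sqrt{m\pi_j}$ to $\|g_j\|$, and $\sum_j\pi_j\sqrt{m\pi_j}\le\sqrt m\|\pi\|\le\varepsilon/k$. Now (4.8) follows from (4.9). ■

The matrices $W(\omega)$ have small nuclear norm. Their mean need not, because each row is averaged under a different law. The next lemma shows that the property is approximately restored once the rows are weighted by a posterior distribution.

**Lemma 4.5.** *Let the densities satisfy $\xi_j\ge1/2$ and have null second moments at most $2$. Let $W(\omega)$ be a matrix depending on $N$ slots, and put $\bar W_j=\mathbb E_jW_j(\omega)$. Let $S$ consist of $16N$ planted slots, and let $\pi_S$ be the law of $H$ given $S$. For every integer $p\ge1$ there is a matrix $\widetilde W(S)$ with*
$$\mathbb E\|\bar W-\widetilde W(S)\|_{F,\pi_S}^2\le4^{-p}\,\mathbb E\|W_H\|^2,$$
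$$\mathbb E\|\widetilde W(S)\|_{*,\pi_S}\le\sqrt2\,(4N+2)^p\big(\mathbb E\,\mathcal N(W)^2\big)^{1/2}.$$

**Proof.** Let $E_t^j$ integrate slot $t$ against $\xi_j$. Define
$$F_j=\sum_{U\subseteq\{1,\dots,N\},\ |U|\le p}(-1)^{|U|}\prod_{t\in U}(\mathrm{Id}-E_t^j)\,W_j.$$
Split $S$ into $N$ groups of 16 slots. Let $\widetilde W(S)$ be the average of $F(\omega)$ over all lists $\omega$ formed by choosing one slot from each group.

Fix $j$ and take the Hoeffding decomposition of $W_j$ under $\mathbb E_j$. Passing to $F_j$ multiplies a component of degree $i$ by $\sum_{v\le p}(-1)^v\binom iv$. This factor is $1$ for $i=0$, vanishes for $1\le i\le p$, and is always at most $2^i$ in absolute value.

Averaging over the choices preserves orthogonality and multiplies the squared norm of a degree $i$ component by $16^{-i}$. Hence $\mathbb E_j\|\bar W_j-\widetilde W_j\|^2\le4^{-p}\mathbb E_j\|W_j\|^2$. Averaging over $j\sim\pi$ proves the first bound.

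For the second, expand $F$ into at most $(2N+1)^p$ signed terms. Each has rows of the form
$$\prod_{t\in U}E_t^j\,W_j(\omega)=\mathbb E_{\omega'}\Big[\prod_{t\in U}\xi_j(\omega'_t)\;W_j(\omega^U)\Big],\qquad|U|\le p,$$
where $\omega'$ is an independent null list and $\omega^U$ is $\omega$ with the slots in $U$ taken from $\omega'$. By (4.6) and the Cauchy–Schwarz inequality, the expected nuclear norm of this term is at most
$$\Big(\mathbb E\sum_j\pi_S(j)\kappa_j\prod_{t\in U}\xi_j(\omega'_t)^2\Big)^{1/2}\big(\mathbb E\,\mathcal N(W(\omega^U))^2\big)^{1/2}.$$
The first expectation is at most $2\cdot2^p$, since $\mathbb E\pi_S=\pi$. The second is at most $2^p\,\mathbb E\,\mathcal N(W(\omega))^2$, since $\xi_j\ge1/2$. Summing the terms completes the proof. ■

**Lemma 4.6.** *For every power of two $r\in[n_0/128,\,n_1]$, there is a set $G_r$ of shapes with $P(G_r)\ge1-4\ell^{-3/2}$ and*
$$\operatorname{sv}_r(M\mathbf 1_{G_r};\pi)\le\frac{C\sqrt m}{\ell^2r}.$$

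**Proof.** Apply Lemma 4.4 with $\theta^2=r/(4n_1)$, so that
$$\frac{\ell^{22}r}{4n_0}\le k\theta^2\le\frac{\ell^{22}r}{2n_0}.\tag{4.10}$$
Write $\bar\alpha_j(z)=\mathbb E_j\alpha(z;\omega)$. We first remove this factor from $g_j=\bar\alpha_jM_j+\mathbb E_jW_j$.

Let $b=\lceil\ell^3\rceil$. For blocks $\omega^0,\dots,\omega^{b-1}$ of $k$ slots each, define
$$q(z)=\sum_{v=0}^{b-1}\prod_{i=1}^v\big(1-\alpha(z;\omega^i)\big)\in[0,b],\qquad W^+_j=q\,W_j(\omega^0).$$
The blocks are independent given $H$, so $q_j=\mathbb E_jq$ satisfies $q_j\bar\alpha_j=1-(1-\bar\alpha_j)^b$. Consequently
$$M_j=q_jg_j-\mathbb E_jW^+_j+(1-\bar\alpha_j)^bM_j.\tag{4.11}$$

Apply Lemma 4.5 to $W^+$ with $N=bk$ and $p=\lceil2\ell\rceil$. Here $2^{-p}\le1/k$ and $(4N+2)^p=e^{O(\ell^2)}$. By (4.7), the middle term of (4.11) is the sum of two matrices depending on $S$. With respect to $\pi_S$, one has expected Frobenius norm at most $Cb\Lambda\varepsilon/k$, and the other has expected nuclear norm at most $\ell^{-2}\sqrt m$.

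For the last term of (4.11), let $a=\ell^{-3/2}$. Let $\hat\alpha$ be the average of $\alpha$ over the first $b$ blocks of $S$, and put $G(S)=\{z:\hat\alpha(z)\ge2a\}$. Since $\mathbb E_P[1/\hat\alpha]\le2$, we have $P(G(S))\ge1-4a$ for every $S$.

If $\bar\alpha_j(z)\ge a$, then $(1-\bar\alpha_j(z))^{2b}\le e^{-2ab}$. If $\bar\alpha_j(z)<a$, the Chernoff bound shows that $z\in G(S)$ has probability at most $e^{-ab/3}$ given $H=j$. So the last term, restricted to $G(S)$, has expected squared Frobenius norm at most
$$e^{-ab/3}\|M\|_{F,\pi}^2\le\varepsilon^2/k^2.$$

For the first term, (4.8) provides a set $J_0$ of rows with $\pi(J_0)\ge19/20$ on which $\|q_jg_j\|\le Cb\Lambda\varepsilon/(k\theta)$.

Finally, Bayes' formula and Jensen's inequality give
$$\mathbb E\|\pi_S\|=\mathbb E_{\mathrm{null}}\Big(\sum_j\pi_j^2\prod_{\zeta\in S}\xi_j(\zeta)^2\Big)^{1/2}\le\|\pi\|\,e^{16bk\theta^2}.$$

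By Markov's inequality, we can fix $S$ for which $\pi_S(J_0)\ge1/2$ and each of the four random quantities above is at most ten times its bound. Put $G_r=G(S)$, and let $\pi'$ be $\pi_S$ conditioned on $J_0$, so that $\pi'\le2\pi_S$.

Regard $M\mathbf 1_{G_r}$ as an operator into $L_2(\pi')\oplus L_2(\pi_0/k)$. By Lemma 4.2, its second component has Frobenius norm at most $\sqrt2\,\varepsilon/k$. It is therefore the sum of an operator of Frobenius norm at most $Cb\Lambda\varepsilon/(k\theta)$ and one of nuclear norm at most $C\ell^{-2}\sqrt m$. Weyl's inequality gives
$$\operatorname{sv}_{r/2}(M\mathbf 1_{G_r};\pi'+\pi_0/k)\le\frac{Cb\Lambda\varepsilon}{k\theta\sqrt r}+\frac{C\sqrt m}{\ell^2r}\le\frac{C\sqrt m}{\ell^2r}.$$
The last step uses $b\Lambda\le C\ell^9$, (4.10) and $\varepsilon^2n_0=km$.

For this $\pi'$, the codimension in Lemma 4.1 is at most
$$C\beta(1+bk\theta^2)\le Cr/\ell\le r/2.$$
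The columns of $M\mathbf 1_{G_r}$ lie in $V$. By the minimax formula for singular values, $\operatorname{sv}_r(M\mathbf 1_{G_r};\pi)$ is at most $\sqrt2$ times the singular value just estimated. ■

We can now prove the main result.

**Theorem 4.1.** *There is an absolute constant $L_0$ with the following property. Let $c\ge2$ and $L=\min\{s,\log(d/(c^2s))\}\ge L_0$. If $X\in\mathbb R^{n\times d}$ satisfies Assumption 2.1, and in particular if it satisfies $RE(s,c)$, then*
$$n\ \ge\ \operatorname{rank}X\ \ge\ \frac{c^2sL}{(\log L)^{30}}.$$

**Proof.** If $c<e^{\ell^3}$, apply Lemma 5.1 of the appendix with $r=\lfloor L/(3\ell^3)\rfloor$. Its hypothesis holds because $\lceil c^{2r}\rceil\le e^L\le d/s$, and its conclusion is stronger than required.

Otherwise, suppose that the assertion fails, so that (4.1) holds. There are at most $2\ell$ values of $r$ in Lemma 4.6. The intersection $G$ of the sets $G_r$ thus has $P(G)\ge1-8\ell^{-1/2}\ge3/4$.

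Let $r_0\le n_0/64$ be the smallest of these values. Bound the sum of the singular values before $r_0$ using the Frobenius norm, and group the others dyadically. Since $M$ has rank at most $n_1$,
$$\|M\mathbf 1_G\|_{*,\pi}\le\sqrt{r_0}\,\|M\|_{F,\pi}+\sum_rr\operatorname{sv}_r(M\mathbf 1_{G_r};\pi)\le\Big(\frac1{\sqrt{32}}+\frac C\ell\Big)\sqrt m.$$
For large $L$ this contradicts Lemma 4.2. ■

By (3.1), the theorem is sharp up to a factor $C(\log L)^{30}$ when $s\ge\log(d/(c^2s))$. By (3.1) and (3.2) together, it is sharp up to $CK^2(\log L)^{30}$ when $d\le(cs)^K$. Lemma 2.1 gives two consequences.

**Corollary 4.1** (Separable regularizers). *Let $\varphi$ be as in Lemma 2.1, with $B/A\ge2$. Suppose that $L=\min\{s,\log(A^2d/(B^2s))\}\ge L_0$ and*
$$n<\Big(\frac BA\Big)^2\frac{sL}{(\log L)^{30}}.$$
*Then, for every design, some $s$-sparse vector lies at a positive distance from the set of all solutions of (2.1), taken over all $y$ and all $\lambda>0$.*

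**Corollary 4.2** (Deterministic $L_1$ recovery). *Let $0<\varepsilon\le1/2$ and $s\ge\log(\varepsilon^2d/s)\ge L_0$. If a decoder achieves $\|w-\Delta(Xw)\|_1\le(1+\varepsilon)\min_{|J|\le s}\|w_{J^c}\|_1$ for all $w$, then*
$$n\ \ge\ \frac{s\log(\varepsilon^2d/s)}{\varepsilon^2\big(\log\log(\varepsilon^2d/s)\big)^{30}}.$$

Finally, let $c$ be a large integer, $s\ge\log c$ and $d=c^3s$. By Theorem 3.1, $O(c^2s)$ samples suffice for the inequality on which the analysis of [2] rests, on 99% of the supports. By Theorem 4.1, securing it on every support takes at least $c^2s\log c/(\log\log c)^{30}$ samples, whatever the design.

## 5 Appendix

The following lemma applies the method of [1] to products of coordinates. It is needed only when $c<e^{\ell^3}$.

**Lemma 5.1.** *Suppose that Assumption 2.1 holds with $c\ge2$, and that $d\ge s\lceil c^{2r}\rceil$ for an integer $r\ge10$. Then $\dim V\ge c^2sr/11$.*

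**Proof.** Take $s$ disjoint groups of $b=\lceil c^{2r}\rceil$ indices. For each set $J$ containing exactly one index from every group, let $u^J$ be the certificate of its indicator vector. Consider the $b^s\times b^s$ matrix
$$Z_{J,J'}=\prod_{i\in J'}(u^J_i)^r.$$
Its diagonal entries equal $1$, and each row has squared norm at most $(1+(b-1)c^{-2r})^s\le2^s$. Hence
$$\operatorname{rank}Z\ge\frac{(\operatorname{tr}Z)^2}{\|Z\|_F^2}\ge(b/2)^s.$$

Each column consists of values of a polynomial of degree $sr$ on $V$. Writing $v=\dim V$, we obtain
$$\operatorname{rank}Z\le\binom{v+sr}{sr}\le\Big(e\Big(1+\frac v{sr}\Big)\Big)^{sr}.$$
It follows that $1+v/(sr)\ge2^{-1/r}c^2/e\ge0.343\,c^2$. Since $1\le c^2/4$, this gives $v\ge c^2sr/11$. ■
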